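# Bounded Lagrange Multipliers for Pure State-Constraints in Boundary Control of Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boundary control of a semilinear parabolic equation in dimension at most three, with pure pointwise constraints on the boundary values of the state. The data are smooth and the objective contains a positive quadratic control cost. The usual theory provides Lagrange multipliers that are measures. We prove that every multiplier is a locally bounded function on each open part of the lateral boundary, for $0<t<T$, where the control bounds are inactive. Examples show that the multiplier can be discontinuous, and that it can be unbounded near the final time. The proof rests on a weighted positivity property of a nonlocal operator which has no comparison principle.

**Keywords:** parabolic equation, boundary control, pointwise state-constraint, regular Lagrange multiplier, obstacle problem

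**AMS subject classification.** 49K20, 49N60, 35K58

## 1 Setting of the problem

Throughout, $\Omega$ is a bounded domain of $\mathbb R^n$, $n\le 3$, with boundary $\Gamma$. We put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. The control $v$ acts through

$$
\left\{\begin{aligned} y_t+Ay+d(x,t,y)&=0&&\text{in }Q,\\ \partial_{\nu_A}y+b(x,t,y)&=v&&\text{on }\Sigma,\\ y(0)&=y_o&&\text{in }\Omega,\end{aligned}\right.\tag{1.1}
$$

where $\partial_{\nu_A}$ is the conormal derivative. The control problem is

$$
(\mathcal P)\qquad \min J(y,v)\quad\text{subject to (1.1)},\quad v_a\le v\le v_b\ \text{ a.e. on }\Sigma,\quad y_a\le y\le y_b\ \text{ on }\overline\Sigma,
$$

$$
J(y,v)=\frac{\alpha_Q}2\|y-z_Q\|^2_{L^2(Q)}+\frac{\alpha_\Omega}2\|y(T)-z_\Omega\|^2_{L^2(\Omega)}+\frac{\alpha_\Sigma}2\|y-z_\Sigma\|^2_{L^2(\Sigma)}+\frac{\alpha_v}2\|v\|^2_{L^2(\Sigma)} .
$$

The data are subject to the following hypotheses.

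**(A1)** $\Gamma$ is of class $C^\infty$, and $Ay=-\sum\partial_{x_i}(a_{ij}(x)\partial_{x_j}y)$ with a symmetric positive definite matrix $(a_{ij})$ of class $C^\infty(\overline\Omega)$.

**(A2)**

(i) The functions $d,b,z_Q,z_\Sigma,y_a,y_b$ are $C^\infty$ on the closures of their domains. The derivatives $d_y,b_y$ are bounded below, and $y_a<y_b$.

(ii) $y_o\in C(\overline\Omega)$ and $z_\Omega\in L^\infty(\Omega)$.

(iii) The constants satisfy $\alpha_Q,\alpha_\Omega,\alpha_\Sigma\ge0$, $\alpha_v>0$ and $-\infty\le v_a<v_b\le+\infty$.

Controls are taken in $L^s(\Sigma)$ with $s>n+1$, so that the states are continuous on $\overline Q$ (see [4, 16]). As usual, $d(y)$ stands for $d(\cdot,\cdot,y)$.

Let $(\bar y,\bar v)$ be feasible. A finite signed measure $\mu$ on $\overline\Sigma$ is a **Lagrange multiplier** for $(\bar y,\bar v)$ if three conditions hold. First, the **adjoint equation**

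$$
\left\{\begin{aligned} -p_t+Ap+d_y(\bar y)p&=\alpha_Q(\bar y-z_Q),\\ \partial_{\nu_A}p+b_y(\bar y)p&=\alpha_\Sigma(\bar y-z_\Sigma)+\mu|_\Sigma,\\ p(T)&=\alpha_\Omega(\bar y(T)-z_\Omega)+\mu|_{\Gamma\times\{T\}}\end{aligned}\right.\tag{1.2}
$$

has a weak solution $p\in L^{q_0}(0,T;W^{1,q_0}(\Omega))$ for some $q_0>1$. Second, the **projection formula**

$$
\bar v=\operatorname{Proj}_{[v_a,v_b]}(-p/\alpha_v)\quad\text{a.e. on }\Sigma\tag{1.3}
$$

is satisfied. Third, we have the **complementary slackness conditions**

$$
\operatorname{supp}\mu^+\subset\{\bar y=y_b\},\qquad \operatorname{supp}\mu^-\subset\{\bar y=y_a\}.\tag{1.4}
$$

A locally optimal pair has a multiplier under the linearized Slater condition [4, 16]. This condition asks for a control within the bounds whose state, computed from the equation linearized at $(\bar y,\bar v)$, lies strictly between $y_a$ and $y_b$ on $\overline\Sigma$.

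**Remark 1.1** *Suppose that $y_a$ and $y_b$ are a subsolution and a supersolution of the equation in $Q$, and that $y_a(0)\le y_o\le y_b(0)$. By comparison, the constraint on $\overline\Sigma$ is then equivalent to $y_a\le y\le y_b$ in all of $\overline Q$. This covers constant bounds when $d=0$.*

Bergounioux and Tröltzsch [2] obtained bounded measurable multipliers for bottleneck constraints such as $v\le c_\Sigma+\beta_\Sigma y$. For $\beta_\Sigma=1/\varepsilon$ and $c_\Sigma=-y_a/\varepsilon$, this inequality reads $y-\varepsilon v\ge y_a$. We ask whether their conclusion survives at $\varepsilon=0$.

Their argument needs the control to appear in the constraint, and so does the later theory of mixed constraints [12, 17]. For pure constraints one works with measures, also in recent papers [5, 6]. With distributed control this cannot be avoided, since the multiplier may have a singular part on the boundary of the active set [1]. The improved regularity theorems for that case [7, 8] leave the multiplier a measure. For ordinary differential equations, Hager [11] obtained bounded multiplier densities for constraints of first order. We know of no published result giving bounded multipliers for $(\mathcal P)$.

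The only further hypothesis keeps the two kinds of constraints apart.

**(A3)** $O$ is a relatively open subset of $\Sigma$, and $v_a<\bar v<v_b$ a.e. on $O$.

If there are no control bounds, (A3) holds with $O=\Sigma$. Our main result, Theorem 4.2, states that under (A1)–(A3) **every Lagrange multiplier belongs to $L^\infty_{\rm loc}(O)$**. Nothing is assumed about the shape of the active set. The result does not cover the times $0$ and $T$, and we do not know whether it holds for $n\ge4$.

The proof runs as follows. Eliminating $\bar v$ and $p$ leaves an obstacle problem on $\Sigma$ with leading operator

$$
L=(\Delta_\Gamma^2-\partial_t^2)^{1/2}.
$$

For $n\ge 2$ the symbol $(\tau^2+|\xi|^4)^{1/2}$ is not of Lévy–Khintchine form, so the comparison arguments of [2] are not available. In Section 3 we add one variable, as Caffarelli and Silvestre do for the fractional Laplacian [3]. We show that the resulting fourth order operator is positive with its fundamental solution as a weight. This notion is due to Maz'ya [14]; see Eilertsen [9] for fractional operators.

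A summation over dyadic scales, inspired by the Wiener test in [14], then bounds not only the time derivative of the state but all its singular integrals. In Section 4 this reduces the problem to an elliptic inequality of Lewy–Stampacchia type [13] at each fixed time.

## 2 The operators on the boundary

From now on we use only (1.1)–(1.4), the continuity of $\bar y$, and $\bar v\in L^2(\Sigma)$. If $n<3$, we replace $\Omega$ by its product with a flat torus of dimension $3-n$, and add the negative Laplacian of the torus to $A$. Everything is extended as a constant in the new variables. Hence **we may assume $n=3$**.

### 2.1 Spaces and pseudodifferential operators

Let $M$ be a connected component of $\Gamma$, with the metric induced by $(a_{ij})^{-1}$. Its gradient and Laplacian are written $\nabla$ and $\Delta$. Since our statements are local, we regard $]0,T[$ as part of the circle $\mathbb S=\mathbb R/2T\mathbb Z$ and put $N=M\times\mathbb S$. For the parabolic distance $(\operatorname{dist}(x,x')^4+|t-t'|^2)^{1/4}$, a small ball of radius $\rho$ in $N$ has measure of order $\rho^4$.

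Let $\Psi^k$ be the class of pseudodifferential operators on $N$ whose local symbols satisfy

$$
|\partial^\alpha_{x,t}\partial_\xi^\beta\partial_\tau^j a|\le C\,(1+|\xi|+|\tau|^{1/2})^{k-|\beta|-2j}.
$$

Let $X^k_q=H_q^{k,k/2}(N)$ and $H^k_q=H_q^{k,k/2}(\Omega\times\mathbb S)$, $1<q<\infty$, be the parabolic Bessel potential spaces. We use the following standard facts [10, 15, 18].

**(F1)** The usual rules hold for products, commutators, pseudolocality and elliptic regularity. An operator in $\Psi^k$ maps $X^{j+k}_q$ into $X^j_q$. The inverse of an invertible elliptic operator in $\Psi^k$ lies in $\Psi^{-k}$.

**(F2)** For $R\in\Psi^k$, $k>-4$, the kernel satisfies
$$|\partial_x^\beta\partial_t^jR(\zeta_0,\zeta)|\le C\operatorname{dist}(\zeta_0,\zeta)^{-4-k-|\beta|-2j},\qquad \zeta=(x,t)\ne\zeta_0 .$$
If $k<0$, then $R$ is given by integration against this kernel.

**(F3)** We have $X^1_q\subset L^{2q}$ for $q\ge2$. For $q>4$, the space $X^1_q$ embeds in the parabolic Hölder class of exponent $1-4/q$. Composition with a smooth function of $(x,t,y)$ preserves $X^k_q\cap L^\infty$ for $k=1,2$. Moreover
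$$X^2_q\cap L^\infty\subset X^1_{2q},\qquad (X^1_{2q}\cap L^\infty)\cdot(X^1_q\cap L^{2q})\subset X^1_q .$$
The composition rule and the last two inclusions also hold for the spaces $H^k_q$.

**(F4)** The Poisson operator of the time-periodic Dirichlet problem for $\pm\partial_t+A$ maps $X^k_q$ into $H^k_q$. Its Dirichlet-to-Neumann map $\Lambda_\pm$ belongs to $\Psi^1$ and has principal symbol
$$\omega(x)\,(\pm i\tau+|\xi|^2)^{1/2},\qquad \omega=\Big(\sum a_{ij}\nu_i\nu_j\Big)^{1/2}.$$

We define $L=(\Delta^2-\partial_t^2)^{1/2}$ by the spectral theorem. It is the product of the two operators $(\pm\partial_t-\Delta)^{1/2}$. Up to smoothing operators, these are the Dirichlet-to-Neumann maps of the cylinder $M\times]0,1[$. Hence $L\in\Psi^2$ is elliptic, and

$$
\Lambda_-\Lambda_+-\omega^2L\in\Psi^1.\tag{2.1}
$$

The kernel of $L$ consists of the constants, and $\Pi$ denotes the orthogonal projection onto it. The form $\langle(L+1)w,w\rangle$ is equivalent to $\|w\|^2_{X^1_2}$.

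### 2.2 Local regularity for the linear equation

Fix $\zeta_0\in M\times]0,T[$, and a smooth cutoff $\chi$ on $N$ equal to $1$ near $\zeta_0$ and supported in $0<t<T$.

**Lemma 2.1** *Let $u\in L^{q_0}(0,T;W^{1,q_0}(\Omega))$ be a weak solution of $\pm u_t+Au=f$, $\partial_{\nu_A}u=g$, where $g$ is a measure. Let $k\in\{0,1,2\}$. The following hold near $\zeta_0$.*

*(i) If $f\in H^k_q$, then $g-\Lambda_\pm(\chi u|_\Sigma)\in X^k_q$.*

*(ii) If $f\in L^q$ and $u|_\Sigma\in X^k_q$, then $u\in H^k_q$.*

*(iii) If $|f|\le C(1+|u|)$ and $u|_\Sigma\in L^q$, then $u\in L^q$.*

Proof - Subtract from $u$ the Poisson extension of $\chi u|_\Sigma$. The difference has zero Dirichlet data near $\zeta_0$. By local parabolic regularity it belongs to $H^{k+2}_q$ there if $f\in H^k_q$, and then its conormal derivative lies in $X^k_q$. With (F4), this gives (i) and (ii). For (iii), start from $u\in L^{q_0}$ and apply the same decomposition and the Sobolev embedding finitely many times. ■

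## 3 A substitute for the comparison principle

### 3.1 A weighted inequality

Fix $\zeta_0=(x_0,t_0)\in N$. We work on $N\times\mathbb R$, call the new variable $h$, and identify $N$ with $\{h=0\}$. Let $x$ denote geodesic normal coordinates at $x_0$, and put

$$
\mathbf s=(t-t_0,h),\qquad r=|\mathbf s|,\qquad \varrho=(|x|^4+r^2)^{1/4},\qquad B_\rho=\{\varrho<\rho\}.
$$

The measure of $B_\rho$ is of order $\rho^6$. With $D$ the gradient in $\mathbf s$, define

$$
a(U,V)=\int (DU\cdot DV+\Delta U\,\Delta V),
$$
$$
e(V)=|DV|^2+(\Delta V)^2+\varrho^{-2}|\nabla V|^2,\qquad \mathcal N(V)=\int\varrho^{-2}e(V).
$$

A *test function* is a compactly supported function that is Lipschitz together with all its $x$-derivatives. No constant below depends on $\zeta_0$.

For $\kappa>0$, the Euclidean divergence of the field $\varrho^{\kappa-6}(x,2\mathbf s)$ is $\kappa\varrho^{\kappa-6}$. Multiplying by $V^2$ and integrating by parts gives, for test functions with small support, the Hardy inequality

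$$
\int\varrho^{\kappa-6}V^2\le C_\kappa\int\varrho^{\kappa-2}e(V).\tag{3.1}
$$

Let $\Delta_0$ be the Euclidean Laplacian in $x\in\mathbb R^2$, and $G(x,\cdot)$ its heat kernel. After a Fourier transform in $x$, the fundamental solution of $\Delta_0^2-\Delta_{\mathbf s}$ is

$$
\frac1{2\pi}K_0(r|\xi|^2)=\frac1{2\pi}\int_0^\infty e^{-r|\xi|^2\cosh u}\,du .
$$

With the substitution $\sin\phi=1/\cosh u$, the fundamental solution itself is therefore

$$
E=\frac1{2\pi}\int_0^\infty G(x,r\cosh u)\,du=\frac1{8\pi^2r}\int_0^{\pi/2}e^{-\eta\sin\phi}\,d\phi,\qquad \eta=\frac{|x|^2}{4r}.\tag{3.2}
$$

By hypoellipticity, $E$ is smooth away from the origin. It is homogeneous of degree $-2$ under $(x,\mathbf s)\mapsto(\rho x,\rho^2\mathbf s)$, and (3.2) shows that it is comparable to $\varrho^{-2}$.

Write $\sigma=\sin\phi$. Let $\langle\cdot\rangle_\eta$ be the mean over $0<\phi<\pi/2$ with weight $e^{-\eta\sigma}$, and let $m(\eta)=\langle\sigma\rangle_\eta$.

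**Lemma 3.1** *For all $\eta\ge0$,*
$$\eta\,m(\eta)^2\le\frac58<\frac2\pi\le\Big\langle\frac1{1+\sigma}\Big\rangle_\eta .$$

Proof - The derivative in $\eta$ of the mean of a function is minus its covariance with $\sigma$. So $m$ decreases and $\langle(1+\sigma)^{-1}\rangle_\eta$ increases. Both equal $2/\pi$ at $\eta=0$. This proves the last inequality. It also proves the first one for $\eta\le3/2$, since $6/\pi^2<5/8$.

For $\eta\ge3/2$ we show that $m\le1/2$ and $\eta m\le5/4$.

Put $\ell=\sigma-\frac12$. Taylor's formula gives $\ell e^{-3\ell/2}\le \ell-\frac32\ell^2+\frac98\ell^3$ for either sign of $\ell$. The integrals of $\ell,\ell^2,\ell^3$ over $0<\phi<\pi/2$ are
$$1-\frac\pi4,\qquad \frac{3\pi}8-1,\qquad \frac{17}{12}-\frac{7\pi}{16}.$$
Hence $\int\ell e^{-3\ell/2}d\phi\le(524-167\pi)/128<0$. This means that $m(3/2)<1/2$.

The inequality $\eta m\le5/4$ says that
$$\int_0^1\Big(\frac54-\eta\sigma\Big)e^{-\eta\sigma}\frac{d\sigma}{\sqrt{1-\sigma^2}}\ge0 .$$
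Split the weight into $1$ and $(1-\sigma^2)^{-1/2}-1$. The first part contributes
$$e^{-\eta}+\frac{1-e^{-\eta}}{4\eta}\ge\frac1{4\eta}.$$
For $u>0$ we have $u(u-1)e^{-u}\le1/3$, the maximum being attained at $u=(3+\sqrt5)/2$. Thus $(\frac54-u)e^{-u}\ge-1/(3u)$, and the second part contributes at least
$$-\frac1{3\eta}\int_0^1\frac{(1-\sigma^2)^{-1/2}-1}{\sigma}\,d\sigma=-\frac{\log2}{3\eta}>-\frac1{4\eta}.\qquad ■$$

**Proposition 3.1 (Weighted positivity)** *There are $\rho_0,c>0$ such that every test function $V$ supported in $B_{\rho_0}$ satisfies*
$$a(V,EV)\ge c\,\mathcal N(V).$$

Proof - Using $V\Delta V=\frac12\Delta(V^2)-|\nabla V|^2$, we obtain $a(V,EV)=\frac12a(E,V^2)+\mathcal B$, where

$$
\mathcal B=\int E\big(|DV|^2+(\Delta V)^2\big)+2\,\Delta V\,\nabla E\cdot\nabla V-\Delta E\,|\nabla V|^2 .\tag{3.3}
$$

Let $V_r$ be the radial derivative in the plane of $\mathbf s$. Integrate by parts first in $x$, and then in $r$ with the measure $r\,dr$. This gives

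$$
2\int E\,V_r\,\Delta V=-2\int V_r\,\nabla E\cdot\nabla V+\int\Big(E_r+\frac Er\Big)|\nabla V|^2 .
$$

Put $Z=V_r-\Delta V$. Since $|DV|^2+(\Delta V)^2\ge Z^2+2V_r\Delta V$, we find

$$
\begin{aligned}
\mathcal B&\ge\int EZ^2-2Z\,\nabla E\cdot\nabla V+\Big(\frac Er+E_r-\Delta E\Big)|\nabla V|^2\\
&\ge\int\Big(\frac Er+E_r-\Delta E-\frac{|\nabla E|^2}E\Big)|\nabla V|^2 .
\end{aligned}\tag{3.4}
$$

We compute the last coefficient. The heat equation for $G$ and an integration by parts in (3.2) give

$$
E_r-\Delta_0E=\frac1{2\pi r}\int_0^\infty\tanh\frac u2\;\frac{\partial}{\partial u}G(x,r\cosh u)\,du=-\frac1{2\pi r}\int_0^\infty\frac{G(x,r\cosh u)}{1+\cosh u}\,du .
$$

Consequently,

$$
\frac Er+E_r-\Delta_0E=\frac Er\Big\langle\frac1{1+\sigma}\Big\rangle_\eta,\qquad \frac{|\nabla E|^2}E=\frac Er\,\eta\,m(\eta)^2 .
$$

In the second formula we used Gauss' lemma, $E$ being radial in $x$. On radial functions, $\Delta-\Delta_0$ acts as a smooth vector field of size $O(|x|)$. Hence $|\Delta E-\Delta_0E|\le CE$.

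By Lemma 3.1, the coefficient in (3.4) is at least $(\frac2\pi-\frac58)E/r-CE$. Since $r\le\varrho^2$, this is at least $c\varrho^{-4}$ in $B_{\rho_0}$ if $\rho_0$ is small. So $\mathcal B\ge c\int\varrho^{-4}|\nabla V|^2$.

Next, $|\nabla E|^2/E+|\Delta E|\le C\varrho^{-4}$. Young's inequality in (3.3) therefore yields

$$
\int E\big(|DV|^2+(\Delta V)^2\big)\le2\mathcal B+C\int\varrho^{-4}|\nabla V|^2\le C\mathcal B .
$$

Thus $\mathcal B\ge c\,\mathcal N(V)$, with $c$ independent of small $\rho_0$.

Finally, the same comparison of $\Delta$ with $\Delta_0$ shows that $(\Delta^2-\Delta_{\mathbf s})E$ is the Dirac mass plus a function of size $O(\varrho^{-4})$. By (3.1) with $\kappa=2$,

$$
a(E,V^2)\ge V(\zeta_0,0)^2-C\int\varrho^{-4}V^2\ge-C\rho_0^2\,\mathcal N(V).
$$

It remains to decrease $\rho_0$. ■

### 3.2 Estimates that do not depend on the potential

Let us set

$$
2^*=4,\qquad 4^*=5,\qquad 5^*=\infty .
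$$

**Theorem 3.1** *Let $S\in\Psi^0$. There is a constant $C$ such that*

$$
\|Sw\|_{L^{q^*}(N)}\le C\,\|Lw+\gamma w\|_{X_q^{-1}},\qquad q=2,4,5,
$$

*for all smooth real functions $w$ and $\gamma\ge1$ on $N$. The constant does not depend on $\gamma$.*

Proof - Put $f=Lw+\gamma w$. Multiplication by $w$ gives

$$
\|w\|^2_{X^1_2}+\int_N\gamma w^2\le C\|f\|^2_{X_2^{-1}},\tag{3.5}
$$

which settles the case $q=2$. Once the case $q=5$ is known, complex interpolation shows that the linear map $S(L+\gamma)^{-1}$ is uniformly bounded from $X^{-1}_4$ to $L^{24}$. It thus suffices to treat $q=5$, and we assume $\|f\|_{X_5^{-1}}=1$.

Fix $\zeta_0\in N$. We may suppose that $B_{\rho_0}\cap N$ has at most half the measure of $N$. Choose a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,0.6]$ and to $0$ on $[0.9,\infty[$. Put

$$
\rho_j=2^{-j}\rho_0,\qquad \psi_j=\chi_0(\varrho/\rho_j)-\chi_0(\varrho/\rho_{j+1}),\qquad A_\rho=B_\rho\setminus B_{\rho/4}.
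$$

Then $\psi_j$ is supported in $\{0.3\rho_j\le\varrho\le0.9\rho_j\}\subset A_{\rho_j}$.

(i) *Extension.* Let $U=e^{-|h|L}w$. This function is smooth up to $h=0$ from either side, and $a(U,U)=2\langle Lw,w\rangle$. For test functions $V$,

$$
a(U,V)+2\int_N\gamma wV=2\int_NfV.\tag{3.6}
$$

We claim that

$$
\Big|\int_NfV\Big|\le C\rho^{6/5}a(V,V)^{1/2}\qquad\text{if }\operatorname{supp}V\subset B_\rho,\ \rho\le\rho_0.\tag{3.7}
$$

Let $\varphi=V|_N$. Expansion in eigenfunctions of $L$ shows that $2\langle L\varphi,\varphi\rangle\le a(V,V)$. Since $\varphi$ vanishes on half of $N$, it follows that $\|\varphi\|_{X^1_2}^2\le Ca(V,V)$.

Take an invertible elliptic $P\in\Psi^1$. On $B_{2\rho}\cap N$, Hölder's inequality bounds the $L^{5/4}$ norm of $P\varphi$ by $C\rho^{6/5}\|\varphi\|_{X^1_2}$. Outside this ball, (F2) gives
$$|P\varphi|\le C\varrho^{-5}\|\varphi\|_{L^1}\le C\varrho^{-5}\rho^3\|\varphi\|_{L^4},$$
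which leads to the same bound. Since $X^{-1}_5$ is dual to $X^1_{5/4}$, (3.7) follows.

(ii) *An annulus controls the ball inside it.* For $\rho\le\rho_0$, let $c_\rho$ be the mean of $U$ over $A_\rho$, and define

$$
\Phi(\rho)=\int_{B_\rho}\varrho^{-2}e(U)+\int_{B_\rho\cap N}\varrho^{-2}\gamma w^2+\rho^{2/5},\qquad \delta_\rho=\big(\Phi(\rho)-\Phi(\rho/4)\big)^{1/2}.
$$

These quantities are finite. The definition of $\Phi$ and Poincaré's inequality on the rescaled annulus give

$$
\rho^{1/5}\le C\delta_\rho,\qquad \rho^{-6}\int_{A_\rho}(U-c_\rho)^2\le C\delta_\rho^2.\tag{3.8}
$$

Put $\chi_\rho=\chi_0(\varrho/\rho)$ and $V=\chi_\rho U$. We may insert $E\chi_\rho V$ in (3.6), because cutting it off in $B_\epsilon$ produces errors of size $O(\epsilon^2)$.

The integrands of $a(U,E\chi_\rho V)$ and $a(V,EV)$ agree outside $A_\rho$. On $A_\rho$, both are bounded by $C(\varrho^{-2}e(U)+\varrho^{-6}U^2)$. By (3.8), the two forms differ by at most $C(c_\rho^2+\delta_\rho^2)$.

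For the right-hand side of (3.6), apply (3.7) to each piece $\psi_jE\chi_\rho V$. The Cauchy–Schwarz inequality and (3.1) with $\kappa=1/5$ give

$$
\Big|\int_NfE\chi_\rho V\Big|\le C\sum_{\rho_j\le3\rho}\rho_j^{1/5}\Big(\int_{A_{\rho_j}}\varrho^{-2}e(V)+\varrho^{-6}V^2\Big)^{1/2}\le C\rho^{1/5}\mathcal N(V)^{1/2}.
$$

Proposition 3.1 now yields

$$
\mathcal N(V)+\int_NE\chi_\rho^2\,\gamma w^2\le C(c_\rho^2+\delta_\rho^2).
$$

Since $V=U$ in $B_{\rho/4}$, we conclude that

$$
\Phi(\rho)\le C(c_\rho^2+\delta_\rho^2).\tag{3.9}
$$

For $\rho=\rho_0$ the right-hand side is bounded. This follows from (3.5) and from the inequalities $\|U\|\le\|w\|$ and $\|\nabla U\|^2\le\|U\|\,\|\Delta U\|$, valid in $L^2(N)$ for each $h$. Hence $\Phi(\rho_0)\le C$.

(iii) *The contribution of one annulus.* Let $\varphi$ be smooth on $N$, supported in $\{0.3\rho\le\varrho\le0.9\rho\}$, and such that
$$|\partial_x^\beta\partial_t^j\varphi|\le\rho^{-2-|\beta|-2j}\qquad\text{for }|\beta|+2j\le2 .$$
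We estimate $I=\int_N\gamma w\varphi$.

The function $Y=\varphi\,\chi_0(10|h|/\rho^2)$ extends $\varphi$ and is supported in $A_\rho$. Put $Y_1=(U-c_\rho)Y$. Using (3.8), we get

$$
a(Y,Y)\le C\rho^{-2},\qquad a(Y_1,Y_1)\le C\rho^{-2}\delta_\rho^2,\qquad \int_{A_\rho}e(U)\le\rho^2\delta_\rho^2 .
$$

Insert $Y$ and $Y_1$ in (3.6), and use (3.7) and (3.8). We obtain

$$
|I|\le C\delta_\rho,\qquad \Big|\int_N\gamma w^2\varphi-c_\rho I\Big|\le C\delta_\rho^2 .
$$

By the definition of $\delta_\rho$, we also have $|\int_N\gamma w^2\varphi|\le\delta_\rho^2$. Therefore $(|c_\rho|+\delta_\rho)|I|\le C\delta_\rho^2$. Together with (3.9), this gives

$$
|I|\le C\,\frac{\Phi(\rho)-\Phi(\rho/4)}{\Phi(\rho)^{1/2}}\le2C\Big(\Phi(\rho)^{1/2}-\Phi(\rho/4)^{1/2}\Big).\tag{3.10}
$$

(iv) *Summation.* Let $R=S(L+\Pi)^{-1}\in\Psi^{-2}$. Then
$$Sw=Rf+R\Pi w-R(\gamma w).$$
The first two terms are bounded, by $X^1_5\subset L^\infty$ and (3.5).

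By (F2), each function $\psi_jR(\zeta_0,\cdot)$, $j\ge0$, satisfies the hypotheses of step (iii) with $\rho=\rho_j$, up to a fixed factor. The bounds (3.10) telescope, and their sum is at most $C\Phi(\rho_0)^{1/2}\le C$.

The rest of the kernel, $(1-\chi_0(\varrho/\rho_0))R(\zeta_0,\cdot)$, is uniformly smooth. Its pairing with $\gamma w=f-Lw$ is bounded by (3.5). Hence $|Sw(\zeta_0)|\le C$. ■

## 4 Boundedness of the Lagrange multipliers

### 4.1 The obstacle problem for $L$

**Theorem 4.1** *Let $W\in X^1_2\cap C(N)$ and $F\in L^2(N)$, and let $\lambda$ be a nonnegative measure such that*

$$
(L+1)W=\lambda+F,\qquad W\ge0,\qquad \int W\,d\lambda=0 .\tag{4.1}
$$

*Then $\lambda\in L^2(N)$. If moreover $F\in X^1_q$ with $q\in\{2,4,5\}$, then $\lambda$, $W_t$ and $\Delta W$ belong to $L^{q^*}(N)$.*

Proof - Let $\beta$ be smooth, nondecreasing and Lipschitz, negative on $]-\infty,0[$ and zero elsewhere. Take smooth functions $F_j$ converging to $F$ in $L^2$, and also in $X^1_q$ under the second hypothesis. The monotone equation

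$$
(L+1)W_j+j\beta(W_j)=F_j\tag{4.2}
$$

has a unique solution, which is smooth by elliptic regularity. Put $\lambda_j=-j\beta(W_j)\ge0$ and $K=L+\Delta$. Then

$$
\lambda_j=-\Delta W_j+W_j+KW_j-F_j.\tag{4.3}
$$

Multiply (4.3) by $\lambda_j^{k-1}$, $k\ge2$, and integrate. Since $\nabla\lambda_j\cdot\nabla W_j\le0$ and $\lambda_jW_j\le0$, we obtain

$$
\|\lambda_j\|_{L^k}\le\|KW_j-F_j\|_{L^k},\qquad 2\le k\le\infty,\tag{4.4}
$$

the case $k=\infty$ being a limit.

Next, multiply (4.2) by $|\partial_t|W_j$. The form $\langle f,|\partial_t|g\rangle$ is the integral of $(f(t)-f(t'))(g(t)-g(t'))$ against a positive kernel, so the penalty term is nonnegative. Spectrally, $L\ge|\partial_t|\ge K\ge0$. It follows that
$$\|KW_j\|_{L^2}\le\|\partial_tW_j\|_{L^2}\le\|F_j\|_{L^2}.$$
Thus $\lambda_j$ is bounded in $L^2$ and $W_j$ is bounded in $X^2_2$.

Along a subsequence, $\lambda_j\rightharpoonup\lambda'$ weakly and $W_j\to W'$ strongly in $L^2$. Since $\beta(W_j)\to0$ and $\lambda_jW_j\le0$, the pair $(W',\lambda')$ satisfies (4.1).

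We have $\lambda\in X^{-1}_2$. Smoothing with the positive operators $e^{\epsilon(\Delta+\partial_t^2)}$ shows that $\langle\lambda,W\rangle=0$ and $\langle\lambda,W'\rangle\ge0$. Therefore
$$\langle(L+1)(W-W'),W-W'\rangle=\langle\lambda-\lambda',W-W'\rangle\le0 .$$
So $W=W'$ and $\lambda=\lambda'\in L^2$.

Now suppose $F\in X^1_q$. The derivative $w=\partial_tW_j$ solves
$$Lw+\gamma w=\partial_tF_j,\qquad \gamma=1+j\beta'(W_j)\ge1,$$
and $\partial_tF_j$ is bounded in $X_q^{-1}$. From $K(L-\Delta+\Pi)=-\partial_t^2$ we get

$$
KW_j=Sw,\qquad S=-\partial_t(L-\Delta+\Pi)^{-1}\in\Psi^0 .
$$

Theorem 3.1, applied to this operator and to the identity, bounds $KW_j$ and $\partial_tW_j$ in $L^{q^*}$. By (F3), $F_j$ is bounded in the same space. Then (4.4) and (4.3) bound $\lambda_j$ and $\Delta W_j$, and we pass to the limit. ■

### 4.2 Return to the control problem

**Theorem 4.2** *Let $n\le3$ and assume (A1)–(A3). Let $\mu$ be any Lagrange multiplier for $(\bar y,\bar v)$. Then the restriction of $\mu$ to $O$ is a function in $L^\infty_{\rm loc}(O)$.*

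*Moreover, the time derivative and the tangential Laplacian of $\bar y|_\Sigma$ belong to $L^\infty_{\rm loc}(O)$, and $\bar v\in C^{\theta,\theta/2}_{\rm loc}(O)$ for every $\theta<1$.*

Proof - Fix $\zeta_0\in O$. The regularity statements about $\bar y$, $p$ and $\mu$ refer to a neighbourhood of $\zeta_0$, which we shrink finitely many times.

Since $y_a<y_b$, at least one of the state bounds is inactive near $\zeta_0$. We suppose that it is the lower one, so that $\mu\ge0$ there. The other case follows by a change of signs.

Write $y_\Sigma=\chi\bar y|_\Sigma$ and $p_\Sigma=\chi p|_\Sigma$, with $\chi$ as in Section 2.2. By (A3) and (1.3), $\bar v=-p_\Sigma/\alpha_v$ near $\zeta_0$. Lemma 2.1 (i) turns the boundary conditions into

$$
\Lambda_+y_\Sigma=-p_\Sigma/\alpha_v-b(\bar y)+g_1,\tag{4.5}
$$
$$
\Lambda_-p_\Sigma=\mu+\alpha_\Sigma(\bar y-z_\Sigma)-b_y(\bar y)p+g_2.\tag{4.6}
$$

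Here $g_1\in X^k_q$ if $d(\bar y)\in H^k_q$, and $g_2\in X^k_q$ if $\bar y$ and $d_y(\bar y)p$ lie in $H^k_q$.

(i) *Reduction to (4.1).* Let $\chi_1\ge0$ be a cutoff with small support, equal to $1$ near $\zeta_0$. Put

$$
W=\chi_1(y_b-\bar y),\qquad \lambda=\frac{\chi_1\mu}{\alpha_v\omega^2}.
$$

We regard $\mu$ as a generalized function by means of the surface measure. Passing to the Riemannian measure changes neither its sign nor its support.

Apply $\Lambda_-$ to (4.5), insert (4.6), and use (2.1) and (1.4). We obtain (4.1), where $F$ is a sum of three kinds of terms:

- operators in $\Psi^1$ applied to localizations of $\bar y$, $b(\bar y)$ and $g_1$;
- localized smooth multiples of $b_y(\bar y)p$ and $g_2$;
- a smooth function.

Consequently, for $k=0,1$ and a sufficiently small support of $\chi_1$,

$$
y_\Sigma,\ b(\bar y),\ g_1\in X^{k+1}_q\quad\text{and}\quad b_y(\bar y)p,\ g_2\in X^k_q\quad\Longrightarrow\quad F\in X^k_q\text{ on }N.\tag{4.7}
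$$

(ii) *First regularity.* Suppose that $p_\Sigma\in L^q$ for some $q\ge2$. By Lemma 2.1 (iii), $p\in L^q$, hence $g_2\in L^q$. Since $\bar y$ is bounded, also $g_1\in L^q$.

Ellipticity in (4.5) gives $y_\Sigma\in X^1_q$, and Lemma 2.1 (ii) gives $\bar y\in H^1_q$. By (F3), $b(\bar y)$ and $g_1$ then belong to $X^1_q$.

The hypothesis of this step holds for $q=2$, because $\bar v\in L^2$. So $W\in X^1_2$ and $F\in L^2$. Theorem 4.1 yields $\mu\in L^2$.

(iii) *If $\mu\in L^q$ with $2\le q<\infty$, then $F\in X^1_q$.* Whenever $p_\Sigma\in L^{q_1}$ with $2\le q_1\le q$, step (ii) and (4.6) give $p_\Sigma\in X^1_{q_1}\subset L^{2q_1}$. After finitely many repetitions, $p_\Sigma\in X^1_q\cap L^{2q}$. By Lemma 2.1, $p\in H^1_q\cap L^{2q}$.

The right-hand side of (4.5) now lies in $X^1_q$. Hence $y_\Sigma\in X^2_q$ and $\bar y\in H^2_q$. From (F3) we obtain

$$
b(\bar y)\in X^2_q,\qquad d(\bar y)\in H^2_q,\qquad b_y(\bar y)p\in X^1_q,\qquad d_y(\bar y)p\in H^1_q .
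$$

Thus $g_1\in X^2_q$ and $g_2\in X^1_q$, and (4.7) applies with $k=1$.

(iv) *Conclusion.* We combine step (iii) with Theorem 4.1 for $q=2$, $4$ and $5$ in turn. This gives $\mu\in L^4$, then $\mu\in L^5$, and finally $\mu\in L^\infty$. The last application also bounds $W_t$ and $\Delta W$.

Step (iii) now shows that $\bar v=-p_\Sigma/\alpha_v\in X^1_q$ for every finite $q$. The Hölder continuity follows from (F3). ■

In particular, the conclusion of [2] extends to pure state-constraints in the following form.

**Corollary 4.1** *Let $n\le 3$ and assume (A1)–(A2). Suppose that the state-constraints are inactive at $t=0$ and $t=T$. Suppose also that the control bounds are absent, or inactive a.e. in a neighbourhood of the set where the state-constraints are active. Then every Lagrange multiplier belongs to $L^\infty(\Sigma)$.*

Proof - By (1.4), the support of $\mu$ is a compact subset of an open set $O$ satisfying (A3). ■

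### 4.3 Two examples

In both examples $A$ is the negative Laplacian, $d=b=0$, $\alpha_Q=0$, $\alpha_v=1$, and there are no control bounds. The problem is strictly convex, so a solution of (1.1)–(1.4) with a feasible state is the unique optimum.

The multiplier is unique on $\Gamma\times]0,T]$. Indeed, two adjoint states have the same trace $-\bar v$. The difference of their multipliers therefore annihilates the traces of all smooth solutions of the heat equation with zero initial value. These traces include every smooth function that vanishes near $t=0$.

**Example 4.1 (The multiplier can be discontinuous)** Let $\Omega$ be the unit disc with polar angle $\vartheta$. Take $\alpha_\Sigma=\alpha_\Omega=1$, $y_a=-2$ and $y_b=0$. Choose a smooth function $z_\Sigma(\vartheta)$ that equals $2-5\cos^2\vartheta$ where $\cos\vartheta\ge0$ and is positive elsewhere.

Put $W=(\max\{\cos\vartheta,0\})^2$. Let $\bar y$ be the harmonic extension of $-W$, let $\bar v=\partial_\nu\bar y$, and let $p$ be the harmonic extension of $-\bar v$. Set $y_o=\bar y$ and $z_\Omega=\bar y-p$.

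The square of the Dirichlet-to-Neumann map of the disc is $-\partial_\vartheta^2$, so $\partial_\nu p=-W''$. Hence (1.1)–(1.4) hold with

$$
\mu=-W''+W+z_\Sigma=z_\Sigma\,\mathbf 1_{\{\cos\vartheta<0\}} .
$$

This function jumps at $\vartheta=\pm\pi/2$. Up to sign, $\partial_\vartheta\bar v$ is the conjugate function of $W''$, which has logarithmic singularities at these points. So $\bar v$ is not Lipschitz, and $\theta=1$ cannot be allowed in Theorem 4.2.

**Example 4.2 (The multiplier can be unbounded near the final time)** Let $\Omega$ be the unit ball and $\alpha_\Sigma=\alpha_\Omega=0$. Put

$$
\bar y=-nt-|x|^2/2,\qquad \bar v=-1,\qquad y_o=\bar y(0),\qquad y_b=\bar y,\qquad y_a=\bar y-1 .
$$

Let $p$ be the bounded solution of the backward heat equation with $p=1$ on $\Sigma$ and $p(T)=0$. Since $p\le1$, the function $\mu=\partial_\nu p$ is nonnegative. Its integral over $\Sigma$ equals $\int_\Omega p(0)$ and is finite. Thus $\mu$ is the multiplier.

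If $\mu$ were bounded, $p$ would be continuous on $\overline Q$, which contradicts its values on $\Sigma$ and at $t=T$. By parabolic regularity, $\mu$ is smooth for $0\le t<T$, so it is unbounded as $t\to T$.
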